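# Truncated Scale Derivatives of Arbitrary Order for Harmonic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the velocity in the lagrangian of a multidimensional harmonic oscillator by a single difference formula, cut off at the ends of the time interval with no boundary correction. The lagrangian is time-independent and has no gyroscopic or linear term, and the discrete Euler–Lagrange equations are imposed at the interior nodes. For every $p$ we prove that there is a real formula, independent of the oscillator and arbitrarily close to the forward difference, whose solutions of the non-resonant Dirichlet problem converge with order $p$ outside two exponentially decaying boundary layers. The layers can be made as low as we wish. We also show that no consistent formula of order greater than two is free of them, and that a formula of order $p$ extends over at least $p/2$ steps.

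## 1. Introduction

Following Cresson [5], Ryckelynck and Smoch [11, 12] discretize the principle of least action on $[a,b]$ by substituting for $\dot{\mathbf x}$ the scale derivative
$$\Box_\varepsilon\mathbf x(t)=\frac1\varepsilon\sum_{j=-N}^N\gamma_j\,\mathbf x(t+j\varepsilon)\,\chi_{-j}(t).\tag{1.1}$$
The characteristic function $\chi_{-j}$ deletes the term whose argument leaves $[a,b]$. As they do, we write C.E.L. and D.E.L. for the classical and discrete Euler–Lagrange equations.

The main theorem of [12, §6] concerns harmonic oscillators and multiples of the symmetric three-term difference. For an even number of steps, and under arithmetic non-resonance conditions, it gives convergence of the function interpolating the even nodes. The underlying recurrence is of second order. That paper names the characteristic functions as the main obstacle to a general theory.

We ask how far this theorem can be improved by choosing a better operator (1.1). The usual theory of difference schemes allows the equations near the boundary to lose one or two orders of accuracy [1, 8, 13]. For a wide operator (1.1), the classical solution leaves a residual of size $\varepsilon^{-2}$ there. We show that, for harmonic oscillators, there is nevertheless **no bound on the order**. For every $p$, some real operator satisfies
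$$\|\mathbf x_n-\mathbf z(a+n\varepsilon)\|\le C(\varepsilon^p+\rho^n+\rho^{M-n}),\qquad \varepsilon=\frac{b-a}{M},\quad 0<\rho<1,$$
for all non-resonant oscillators and all large $M$. Here $\mathbf x$ and $\mathbf z$ solve D.E.L. and C.E.L. No parity, diagonalizability or irrationality assumption is needed.

High order is obtained in [6] from discrete derivatives with internal nodes, and in [7] from block schemes with specially designed boundary stencils. Neither has the shape (1.1). Braides, Causin and Solci [4] prove $\Gamma$-convergence for a class of wide differences with zero exterior data, and our stability argument is close to theirs. We also use Wiener–Hopf factorization [2], boundary layer correctors as in [3], and the idea, familiar from [10], of producing a prescribed quadratic effect with a small rapid oscillation.

Section 2 fixes notation. Section 3 derives order conditions. Section 4 computes how they react to small coefficients placed far from the centre of the formula. Section 5 gives two obstructions valid for all consistent operators. The main theorem is proved in Section 6.

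## 2. Preliminaries

### 2.1. The Dirichlet problems

A *harmonic oscillator* is a lagrangian $\frac12\dot{\mathbf x}^TP\dot{\mathbf x}+\frac12\mathbf x^TQ\mathbf x$, where $P,Q\in\mathbb C^{d\times d}$ are constant and symmetric and $P$ is invertible. With $W=-P^{-1}Q$, C.E.L. reads
$$\ddot{\mathbf z}+W\mathbf z=0,\qquad \mathbf z(a)=\mathbf d_a,\quad \mathbf z(b)=\mathbf d_b .$$
The oscillator is *non-resonant* if no eigenvalue of $W$ equals $(k\pi/(b-a))^2$ for an integer $k\ge1$. This is exactly the condition for C.E.L. to be uniquely solvable.

The coefficients $\gamma_j$ never depend on $\varepsilon$. The operator is *consistent* if $\sum\gamma_j=0$ and $\sum j\gamma_j=1$. Let $t_n=a+n\varepsilon$ and $T_M=(\gamma_{m-n})_{0\le n,m\le M}$. On this grid $\Box_\varepsilon=T_M/\varepsilon$, and D.E.L. reads
$$(T_M^TT_M\mathbf x)_n=\varepsilon^2W\mathbf x_n\quad(0<n<M),\qquad \mathbf x_0=\mathbf d_a,\quad\mathbf x_M=\mathbf d_b.\tag{2.1}$$
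These are the equations for a critical point of the sampled action with fixed ends. The equations at $t=a$ and $t=b$, which are also used in [12], are not imposed, since adding them to (2.1) gives more equations than unknowns.

### 2.2. Generating functions

Let $F(\zeta)$ be holomorphic near the unit circle, except for a possible pole at $1$. Let $F_n$ be its Laurent coefficients in a thin annulus just inside the circle. We set
$$[F]=F_0,\qquad \Pi F=\sum_{n\ge0}F_n\zeta^n,\qquad \tilde F(\zeta)=F(1/\zeta),\qquad S=\frac1{1-\zeta}.$$
Near $1$ we always write $\zeta=e^{-s}$, and $\operatorname{res}F$ is the coefficient of $s^{-1}$. Moving the contour across the circle gives, for some $\rho<1$,
$$F_n=\operatorname{res}(e^{ns}F)+O(\rho^n),\qquad F_{-n}=O(\rho^n)\qquad(n\ge0),\tag{2.2}$$
$$[F]=[\tilde F]+\operatorname{res}F.\tag{2.3}$$
We call $n\mapsto\operatorname{res}(e^{ns}F)$ the *polynomial part* of $F$. The function $F-\Pi F$ is holomorphic at $1$, and
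$$(F-\Pi F)(1)=[\zeta SF].\tag{2.4}$$

For $\phi$ without pole we put
$$T(\phi)F=\Pi(\phi F),\qquad \phi^+=\sum_{n\ge1}\phi_n(\zeta^n-1),\qquad I(\phi)=-\sum_{n\ge1}n\phi_n,\qquad\|\phi\|_1=\sum|\phi_n|.$$
Thus $\phi^+=I(\phi)s+O(s^2)$.

The symbol of (1.1) is $\Gamma=\sum\gamma_j\zeta^{-j}$. Near $a$, the matrix $T_M^TT_M$ acts on generating functions as $H^a=T(\tilde\Gamma)T(\Gamma)$. Near $b$, with the nodes counted backwards, it acts as $H^b=T(\Gamma)T(\tilde\Gamma)$.

## 3. Order conditions for D.E.L.

### 3.1. Factorized operators and their defects

A pair $(u,v)$ is *admissible* if both functions are holomorphic near the circle and positive on it, with $\tilde u=u$, $\tilde v=v$ and $u(1)=v(1)=1$. We associate with it
$$g=\exp(-(\log u)^+),\qquad h=\exp(-(\log v)^+),\qquad \Gamma=(\zeta^{-1}-1)\,g\,\tilde h .\tag{3.1}$$
The functions $g,h$ have real coefficients, have no zero in the closed unit disc, and equal $1$ at $1$. Moreover $u=1/(g\tilde g)$ and $v=1/(h\tilde h)$. Any two real polynomials without zeros in the closed disc and equal to $1$ at $1$ arise in this way. In that case $\Gamma$ is the symbol of a real consistent operator. The pair $(1,1)$ gives the forward difference.

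Let $\mathcal U=S\,T(u)$ and $\mathcal V=\zeta S\,T(v)$. Define the *words*
$$X_0=S,\quad X_1=\mathcal VS,\quad X_{k+2}=\mathcal V\mathcal UX_k,\qquad Y_0=\mathcal U1,\quad Y_1=\mathcal US,\quad Y_{k+2}=\mathcal U\mathcal VY_k .$$
The *defects of index $k$* are
$$L_k=\operatorname{res}\frac{X_k}g-\Big[\frac{X_k}g\Big],\qquad R_k=\operatorname{res}\frac{Y_k}h-\Big[\frac{Y_k}h\Big],$$
and, for even $k\ge2$, the coefficient $D_k$ of $s^k$ in $uv-(2\sinh(s/2)/s)^2$.

We shall use the notation
$$A=1+u^+,\quad \kappa=\frac{[u]-1}2,\quad \tau=\frac1{h(0)}=e^{[\log v]/2},\quad \mu_u=I(\log u),\quad\mu_v=I(\log v),\quad\delta=\mu_u-\mu_v.$$
Then $u=A+\tilde A-1$, $A(0)=1+\kappa>0$, $Y_0=S(A+\kappa)$, $Y_1=S^2A$ and $X_1=\zeta S^2(1+v^+)$. Hence
$$\begin{aligned}L_0&=1-e^{[\log u]/2},& R_0&=1+\kappa-(1+2\kappa)\tau,\\ L_1&=I(v)+\mu_u,& R_1&=1+I(u)+\mu_v-(1+\kappa)\tau.\end{aligned}\tag{3.2}$$
The leading term of $X_k$ and $Y_k$ at $s=0$ is $s^{-k-1}$, except that it is $(1+\kappa)s^{-k-1}$ for $Y_k$ with $k$ even.

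### 3.2. From the defects to the error

**Proposition 3.1.** *Let $m\ge2$ be even. Suppose that $g,h$ are polynomials, that $\|g\tilde h-1\|_1<1$, and that all defects of index at most $m$ vanish. Then there are exponentially decaying sequences $y_k^a,y_k^b$, depending only on the operator, with the following property. For every non-resonant oscillator and all large $M$, (2.1) has a unique solution, and uniformly in $n$*
$$\mathbf x_n=\mathbf z(t_n)+\sum_{k=0}^m\varepsilon^k\Big(y_k^a(n)\,\mathbf z^{(k)}(a)+(-1)^ky_k^b(M-n)\,\mathbf z^{(k)}(b)\Big)+O(\varepsilon^{m-1}).\tag{3.3}$$
*Moreover*
$$|y_0^a(n)|\le\Big\|\frac1g-1\Big\|_1,\qquad |y_0^b(n)|\le\Big\|\frac{A+\kappa}{(1+\kappa)h}-1\Big\|_1.\tag{3.4}$$

*Proof.* We first construct the layers. We have $\Pi(\tilde h\,\Pi F)=\Pi(\tilde hF)$, and likewise for $\tilde g$. Therefore
$$T(\Gamma)\frac{\mathcal VY}g=\frac Yh,\qquad T(\tilde\Gamma)\frac{\mathcal UX}h=-\frac Xg .$$
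Also $T(\Gamma)(S/g)=0$, while $T(\Gamma)(1/g)$ and $T(\tilde\Gamma)(S/h)$ are constants. So, in the rows $n\ge1$,
$$H^a(X_k/g)=-X_{k-2}/g,\qquad H^b(Y_k/h)=-Y_{k-2}/h,$$
where terms of negative index are zero.

The polynomial part of $X_k/g$ has degree exactly $k$. Hence, for $k\le m$, the span of $X_0/g,\dots,X_m/g$ contains a unique sequence $w_k(n)=n^k/k!+y_k^a(n)$ with $y_k^a$ decaying exponentially. The conditions $L_0=\dots=L_m=0$ give $y_k^a(0)=0$. The conditions on the $D_k$ give
$$\Gamma\tilde\Gamma=-\frac{4\sinh^2(s/2)}{uv}=-s^2+O(s^{m+3}).\tag{3.5}$$
Comparing polynomial parts, we obtain $H^aw_k=-w_{k-2}$ in the rows $n\ge1$. The same construction with $Y_k/h$ defines $y_k^b$. For $k=0$ the two generating functions are $S/g$ and $S(A+\kappa)/((1+\kappa)h)$, which proves (3.4).

Next, let $\hat{\mathbf z}$ be the right side of (3.3) without the remainder. We bound its residual in (2.1). Since $-W\mathbf z^{(k)}=\mathbf z^{(k+2)}$, in the rows $n\ge1$ we have
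$$(H^a-\varepsilon^2W)\sum_{k=0}^m\varepsilon^kw_k\,\mathbf z^{(k)}(a)=\sum_{k=m-1}^m\varepsilon^{k+2}w_k\,\mathbf z^{(k+2)}(a).$$
By Taylor's formula, the residual is $O(\varepsilon^{m+1})$ in the rows $1\le n<2N$, and similarly near $b$. In the other rows the matrix acts by convolution. There (3.5) shows that $\mathbf z$ leaves a residual $O(\varepsilon^{m+3})$, and that the last display also holds with $y_k^a$ in place of $w_k$. Thus the residual has $\ell^2$ norm $O(\varepsilon^{m+1})$. The end values of $\hat{\mathbf z}$ are exponentially close to $\mathbf d_a,\mathbf d_b$, and correcting them preserves this bound.

It remains to prove stability. Let $H_M$ be the real symmetric matrix $T_M^TT_M$ restricted to the interior nodes. Suppose that eigenvalues of $\varepsilon^{-2}H_M$ tend to a finite limit $\mu$ along a subsequence. Take eigenvectors $x$, extended by zero, with $\varepsilon\sum x_n^2=1$.

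The vector $T_Mx$ is the image of $(x_{n+1}-x_n)_{0\le n\le M}$ under the Toeplitz matrix with symbol $g\tilde h$. By the Neumann series, this matrix has a uniformly bounded inverse. The piecewise linear interpolants of the eigenvectors are therefore bounded in $H_0^1(a,b)$, and a subsequence converges uniformly to some nonzero $x_\infty\in H_0^1(a,b)$. Testing against smooth compactly supported functions gives $-\ddot x_\infty=\mu x_\infty$. Hence $\mu=(k\pi/(b-a))^2$ for some $k\ge1$.

By non-resonance, the spectrum of $\varepsilon^{-2}H_M$ stays away from that of $W$ for large $M$. Diagonalizing $H_M$ orthogonally, we see that $H_M\otimes I_d-\varepsilon^2I_{M-1}\otimes W$ has an inverse of norm $O(\varepsilon^{-2})$. This gives unique solvability and (3.3). ∎

### 3.3. The condition of index two

For $j\ge1$ we replace $R_{2j}$ by the combination
$$C_{2j}=R_{2j}+\kappa L_{2j}-\tfrac12\big(j+1+(2j+1)\kappa\big)D_{2j}.$$
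We need an exact expression for $C_2$. Set
$$r=\frac{\kappa^2}{1+2\kappa},\qquad \nu=2\kappa(1+\kappa),\qquad K=I(vA\tilde A)+\nu I(uv),$$
$$\hat C=\frac K{2(1+2\kappa)}+\frac\kappa2\Big(\delta-\frac12\Big)^2+\frac12\Big(r^2+r+\frac16\Big).\tag{3.6}$$

**Proposition 3.2.** *If $R_0=L_1=R_1=0$, then $C_2=\hat C$.*

*Proof.* By (3.2),
$$\tau=\frac{1+\kappa}{1+2\kappa},\qquad (1+\kappa)\tau=1+r,\qquad I(u)=r-\mu_v,\qquad I(v)=-\mu_u.$$
Put $E=\zeta S^2$. Then $\tilde E=E$ and $\tilde S=-\zeta S=1-S$. Also $[E\phi]=-I(\phi)$ whenever $\phi=\tilde\phi$ has no pole. Applying (2.4) to $X_2=\zeta S\,\Pi(vS^2A)$ gives
$$L_2=\operatorname{res}(ESvA/g)-[ESvA].$$

Let $Z=\Pi(vY_0)$ and $V=Y_1-\tau Y_0$. In the same way,
$$R_2=\operatorname{res}(EuZ/h)-[(\zeta^2S^2+\tau\zeta S)uZ]=\operatorname{res}(EuZ/h)-[\tilde VZ].$$
The second equality follows from $u=A+\tilde A-1$, because a power series vanishing at $0$ has no constant term.

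We may replace $Z$ by $vY_0$ in the last expression. Indeed, $Z'=vY_0-Z$ contains only negative powers. So $[V\tilde Z']=0$, and (2.3) gives $[\tilde VZ']=\operatorname{res}(\tilde VZ')$. This equals $\operatorname{res}(EuZ'/h)$, since both $\tilde V$ and $Eu/h$ have polar part $s^{-2}+\mu_vs^{-1}$.

Now
$$\tilde VY_0=-E\tilde S\tilde A(A+\kappa)+\tau E(A+\kappa)(\tilde A+\kappa).$$
With $\phi=vA\tilde A$, formula (2.3) and $S+\tilde S=1$ give
$$[E\tilde Sv\tilde A]=[ESvA]-\operatorname{res}(ESvA),\qquad [E\tilde S\phi]=-\tfrac12I(\phi)-\tfrac12\operatorname{res}(ES\phi).$$
Consequently
$$R_2+\kappa L_2=\tau I\big(v(A+\kappa)(\tilde A+\kappa)\big)-\tfrac12I(vA\tilde A)+\operatorname{res}(ESvB),\tag{3.7}$$
where $B=u(A+\kappa)/h+\kappa A/g-\kappa A-\frac12A\tilde A$.

Since $A+\tilde A=1+u$, the first two terms of (3.7) add up to
$$\frac K{2(1+2\kappa)}-\kappa(1+r)\mu_u .$$
For the residue, write $u=1+e_us^2+\cdots$ and $v=1+e_vs^2+\cdots$, so that $e_u+e_v=D_2+\frac1{12}$. Modulo $s^3$,
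$$s^3ES=1+\tfrac s2,\qquad A=1+I(u)s+\tfrac12e_us^2,\qquad \frac1g=1+\mu_us+\tfrac12(e_u+\mu_u^2)s^2,$$
and similarly for $1/h$. The first three coefficients of $B$ in powers of $s$ are therefore $\frac12+\kappa$, $\ r+\kappa(\mu_u+\mu_v)$, and
$$\big(1+\tfrac32\kappa\big)e_u+\tfrac{1+\kappa}2e_v+\tfrac12r^2+\tfrac\kappa2\delta^2+\kappa r\mu_u .$$
Hence
$$\operatorname{res}(ESvB)=\big(1+\tfrac32\kappa\big)\big(D_2+\tfrac1{12}\big)+\tfrac12(r^2+r)+\tfrac\kappa2(\delta^2-\delta)+\kappa(1+r)\mu_u .$$
Substitution in (3.7) gives the result. ∎

## 4. Remote perturbations of the operator

### 4.1. Two types of perturbation

Let $\lambda$ be a large integer. A *perturbation of index $k\ge1$*, with real amplitudes $\alpha,\beta$, replaces $(u,v)$ by
$$\big(u+\alpha(f+\tilde f),\ v+\beta(f+\tilde f)\big),\qquad f(\zeta)=\eta\,\psi(\zeta^\lambda).$$
We use two choices of $\eta$ and $\psi$.

- *Linear type.* Here $\eta=\lambda^{-k}$, and $\psi$ is a fixed real polynomial with $\psi(0)=0$ and $\psi(e^{-s})=s^k+O(s^{k+2})$. Thus $f\equiv s^k$ modulo $s^{k+2}$.
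- *Quadratic type*, for odd $k$. Here $\eta=\lambda^{-k/2}$ and $\psi=\zeta(1-\zeta)^{k+1}$. Thus $f\equiv0$ modulo $s^{k+1}$.

For large $\lambda$ the new pair is admissible and is arbitrarily close to the old one in $\|\cdot\|_1$. The number $\kappa$ is unchanged. For a function $\Phi$ of the pair, $\Delta\Phi$ denotes the limit of its increment as $\lambda\to\infty$.

A *family* is a map from a compact cube to admissible pairs, continuous for the uniform norm on a common annulus of holomorphy. The estimates below use only bounds on such an annulus. They are therefore uniform over a family and over bounded amplitudes.

The word $X_m$ contains $m$ factors $T(u)$ or $T(v)$, whose successive inputs have poles of order $1,\dots,m$. The word $Y_m$ contains $m+1$ factors, with orders $0,\dots,m$.

**Lemma 4.1.** *The part of $L_m$ or $R_m$ of degree at least $n$ in $(\alpha,\beta)$ is $O(\eta^n\lambda^m)$. Up to $O(\eta)$, the linear part is the sum of the following terms. Each is multiplied by $\alpha$ if it comes from $u$ or $g$, and by $\beta$ if it comes from $v$ or $h$.*

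*(a) For each factor, $\operatorname{res}(fG)$. Here $G$ is obtained from $X_m/g$ or $Y_m/h$ by deleting that factor and omitting $\Pi$ in all later ones.*

*(b) The term $\operatorname{res}(fG)$ with $G=X_m/(ug)$ or $G=Y_m/(vh)$.*

*(c) For each factor, with input $Z$, the defect obtained when its output is replaced by the sequence $n\mapsto\operatorname{res}(e^{ns}\tilde fZ)$.*

*In particular, a perturbation of index $k$ has $\Delta\Phi=0$ for every defect $\Phi$ of index less than $k$.*

*Proof.* Call a function negligible if, after multiplication by a fixed power of $1-\zeta$, it is holomorphic and $O(e^{-c\lambda})$ on a fixed annulus around the circle. After shrinking the annulus, this property survives $\Pi$ and multiplication by $S$, $u$, $v$ or $\zeta^{\pm\lambda}$. Write $\simeq$ for equality up to negligible functions. For fixed $F$ and $l\ge1$, (2.2) gives
$$\Pi(\zeta^{l\lambda}F)\simeq\zeta^{l\lambda}F,\qquad \Pi(\zeta^{-l\lambda}F)\simeq\sum_{n\ge0}\operatorname{res}\big(e^{(n+l\lambda)s}F\big)\zeta^n.\tag{4.1}$$

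Expand a perturbed word in powers of $\alpha\eta$ and $\beta\eta$, and apply (4.1) factor by factor. Up to negligible functions, each coefficient is a finite sum of terms $\lambda^e\zeta^{l\lambda}F$, with $l\ge0$ and $F$ independent of $\lambda$.

Multiplication by $S$ raises the pole order by at most one. The second rule in (4.1) lowers it by one for each power of $\lambda$ it creates. Hence, for $m\ge1$, $e$ plus the pole order of $F$ is at most $m+1$, and $e\le m-1$. In such a term the coefficient of $s^{-1-i}$ is $O(\lambda^{m-i})$, and the constant Laurent coefficient is $O(\lambda^{m-1})$. The case $m=0$ is read from (3.2).

For the factor $1/g$ we use the algebra norm $\|\phi\|_{(\lambda)}=\sum|\phi_n|e^{|n|/\lambda}$. We have $\|f\|_{(\lambda)}=O(\eta)$ and $\|\phi^+\|_{(\lambda)}\le2\|\phi\|_{(\lambda)}$. The coefficient of $s^i$ in $\phi$ is at most $\lambda^i\|\phi\|_{(\lambda)}$ in modulus. The perturbation multiplies $1/g$ by
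$$\exp\Big(\big(\log(1+\alpha(f+\tilde f)/u)\big)^+\Big)\simeq1+\alpha\frac fu-\alpha^2\Big(\frac{f\tilde f}{u^2}\Big)^++O(\eta^3).\tag{4.2}$$
The remainder is taken in this norm, and more generally the part of degree at least $n$ is $O(\eta^n)$. The same holds for $1/h$. This proves the first assertion.

The two rules in (4.1) give (a) and (c), and (4.2) gives (b).

Finally, let $m<k$. For the linear type, the increments of $L_m,R_m$ are $O(\lambda^{m-k})$. For the quadratic type, the terms (a)–(c) vanish because $f\equiv0$ modulo $s^{k+1}$, and the nonlinear part is $O(\lambda^{m-k})$. In both cases $D_m$ is unchanged. ∎

### 4.2. Perturbations of index one

**Proposition 4.2.** *Perturbations of index one have the following effects.*

| type | $\Delta L_1$ | $\Delta R_1$ | $\Delta\delta$ | $\Delta K$ |
|---|---|---|---|---|
| linear | $\alpha+\beta$ | $\alpha+\beta$ | $\alpha-\beta$ | $(1+\nu)(\alpha+\beta)$ |
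| quadratic | $-2\alpha^2$ | $-2\beta^2$ | $2\beta^2-2\alpha^2$ | $2\alpha^2+4(1+\nu)\alpha\beta$ |

*Perturbations of higher index have $\Delta\delta=\Delta K=0$.*

*Proof.* We have $|I(\phi)|\le\lambda\|\phi\|_{(\lambda)}$. In higher index $\eta\lambda\to0$, which gives the last assertion. In index one the same bound lets us discard terms of degree at least two for the linear type, and at least three for the quadratic type.

For a fixed $w$ without pole and a Laurent polynomial $\pi$,
$$I\big(w\,\pi(\zeta^\lambda)\big)=\lambda\,w(1)I(\pi)+O(1).$$
Note also that $A$ becomes $A+\alpha f$. Consider the values of $I$ on
$$u,\quad v,\quad \log u,\quad\log v,\quad uv,\quad vA\tilde A .$$
For the linear type, $I(\psi)=1$ and $I(\tilde\psi)=0$. The six increments tend to $\alpha,\ \beta,\ \alpha,\ \beta,\ \alpha+\beta,\ \alpha+\beta$.

For the quadratic type, $I$ vanishes on $\psi,\tilde\psi,\psi^2,\tilde\psi^2$, and $I(\psi\tilde\psi)=2$. The six increments tend to $0,\ 0,\ -2\alpha^2,\ -2\beta^2,\ 4\alpha\beta,\ 2\alpha^2+4\alpha\beta$.

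The table now follows from (3.2) and $\Delta\tau=0$. ∎

### 4.3. Perturbations of higher index

**Proposition 4.3.** *Let $j\ge1$.*

*(i) The linear type of index $k=2j$ gives*
$$\Delta L_k=(j+1)\alpha+j\beta,\qquad\Delta D_k=2(\alpha+\beta),\qquad\Delta C_k=0.$$

*(ii) The linear type of index $k=2j+1$ gives $\Delta L_k=\Delta R_k=(j+1)(\alpha+\beta)$. If $\beta=-\alpha$, it also gives*
$$\Delta C_{k+1}=\alpha\big(\kappa(2\delta-1)-R_1\big).$$

*(iii) The quadratic type of index $k=2j+1$, with $\alpha\beta=0$, gives*
$$\Delta(R_k-L_k)=(j+1)\,q_k\,(\alpha^2-\beta^2),$$
*where $q_k\ne0$ depends only on $k$.*

*Proof.* Consider first the linear type and the defects of index $k$. By Lemma 4.1 only the linear part matters. The terms (c) vanish, and each term (a) or (b) equals the leading coefficient of $G$. This coefficient is $1$, with one exception: in $R_{2j}$ it is $1+\kappa$ for all terms except that of the first factor.

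Counting the terms gives the stated values of $\Delta L_k$, the value of $\Delta R_k$ for odd $k$, and
$$\Delta R_{2j}=\alpha+(1+\kappa)\big(j\alpha+(j+1)\beta\big).$$
For even $k$ we have $f+\tilde f=2s^k+\cdots$. This gives $\Delta D_k$, and then $\Delta C_k=0$.

Now let $k\ge3$ be odd and $\beta=-\alpha$, and consider the index $k+1$. The defect $D_{k+1}$ is unchanged. The nonlinear parts of $L_{k+1}$ and $R_{k+1}$ are $O(\lambda^{1-k})$. A term (a) or (b) now equals the coefficient of $s^{-k-1}$ in $G$, whose pole has order $k+2$.

If $Z$ has a pole of order at least two, then $T(u)Z$ and $T(v)Z$ equal $Z(1+O(s^2))$. So all terms (a) with such an input have the same value as (b). In each defect, as many of these terms, including (b), carry $\alpha$ as carry $\beta$. They cancel. For the remaining terms we use $S=s^{-1}(1+s/2+\cdots)$ and $\zeta S^2=s^{-2}(1+O(s^2))$.

In $L_{k+1}$, the first factor has input $S$ and contributes $\alpha(\frac12+\mu_u)$. Only the last factor, $T(v)$, has a nonzero term (c). With the amplitude included, its output is replaced by $-\beta S=\alpha S$, which contributes $\alpha\operatorname{res}(\zeta S^2/g)=\alpha\mu_u$. Thus
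$$\Delta L_{k+1}=\alpha\big(\tfrac12+2\mu_u\big).$$

In $R_{k+1}$, the first two factors have inputs $1$ and $S(A+\kappa)$. They contribute
$$\alpha\big(\tfrac12+\mu_v\big)\qquad\text{and}\qquad-\alpha\big((1+\kappa)(\tfrac12+\mu_v)+I(u)\big).$$
In the term (c) of the last factor, $T(u)$, the output is replaced by $-\alpha(1+\kappa)S$. This contributes $-\alpha(1+\kappa)(1+\mu_v-\tau)$. By (3.2), the sum is
$$\Delta R_{k+1}=-\alpha\big(R_1+\kappa(\tfrac32+2\mu_v)\big).$$
Adding $\kappa\,\Delta L_{k+1}$ completes the proof of (ii).

For (iii), write $\psi\tilde\psi=\sum c_l\zeta^l$ and set
$$q_k=\frac1{k!}\sum_{l\ge1}c_l(-l)^k.$$
Then $-q_k=[\psi\tilde\psi F]$, where
$$F=\frac1{k!}\sum_{l\ge1}l^k\zeta^l=\sum_{n\in\mathbb Z}(s+2\pi\mathrm in)^{-k-1}.$$
The product $\psi\tilde\psi F$ has no pole. Since $k+1$ is even, it is real, nonzero and of constant sign on the circle minus $\{1\}$. Hence $q_k\neq0$.

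Take $\beta=0$. The terms (a)–(c) vanish, and the part of degree at least three is $O(\eta)$. The quadratic part has three sources.

1. *Two factors $T(u)$ are perturbed.* If the earlier one is replaced by $T(\tilde f)$, its output is negligible by (4.1). If both are replaced by $T(f)$, the result is, up to a negligible function, $f^2$ times a fixed function with a pole of order $k+1$. Its defect is exponentially small. There remains $T(f)$ followed by $T(\tilde f)$, with output
$$\eta^2\sum_l c_l\,\Pi(\zeta^{l\lambda}Z),$$
where $Z$ is independent of $\lambda$ and has a pole of order at most $k$. The terms $l\le0$ contribute $O(\eta^2\lambda^{k-1})$. A term $l\ge1$ contributes $\eta^2c_l\operatorname{res}(\zeta^{l\lambda}G)$ with $G=s^{-k-1}+\cdots$, and this tends to $c_l(-l)^k/k!$. Each pair of factors thus contributes $q_k\alpha^2$.

2. *One factor and $1/g$ are perturbed.* The residue is exponentially small, because $f/u\equiv0$ modulo $s^{k+1}$. The constant term is $O(\eta^2\lambda^{k-1})$. Both tend to zero.

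3. *The quadratic term of (4.2).* Its coefficient of $s^k$ tends to $-q_k\alpha^2$, and its lower coefficients tend to zero. It contributes $-q_k\alpha^2$ to $L_k$.

The word $X_k$ has $j$ factors $T(u)$, and $Y_k$ has $j+1$. Hence
$$\Delta L_k=\Big(\tbinom j2-1\Big)q_k\alpha^2,\qquad\Delta R_k=\tbinom{j+1}2q_k\alpha^2 .$$
When $\alpha=0$, the same count applies with the roles of $L_k$ and $R_k$ exchanged. This proves (iii). ∎

## 5. Obstructions to narrow formulas and to uniform convergence

The next result limits what any construction can achieve.

**Proposition 5.1.** *Consider a consistent operator with complex coefficients. Let $j_-<j_+$ be the extreme indices of its nonzero coefficients, and put $\ell=j_+-j_-\le2N$. Take a non-resonant scalar oscillator $W=\omega^2>0$, the data $\mathbf d_a=\mathbf d_b=1$, and solutions of (2.1) along a sequence $M\to\infty$.*

*(i) If the error is $O(\varepsilon^p)$ on some subinterval, then $p\le2\ell$.*

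*(ii) If $\ell\ge2$, and in particular if the order exceeds two, then $\liminf\max_n|\mathbf x_n-\mathbf z(t_n)|>0$.*

*Proof.* Let $\sigma(\theta)=\Gamma(e^{\mathrm i\theta})\Gamma(e^{-\mathrm i\theta})$. Choose a smooth $\varphi$, compactly supported inside the subinterval, with $\int\varphi\,\mathbf z\ne0$. The grid function $(\varepsilon^{-2}T_M^TT_M-\omega^2)\varphi$ is bounded. Pairing it with $\mathbf z-\mathbf x$ and using (2.1), we get
$$\big(\varepsilon^{-2}\sigma(\omega\varepsilon)-\omega^2\big)\ \varepsilon\sum_n\varphi(t_n)\mathbf z(t_n)=O(\varepsilon^p).$$
Now $\sigma$ is a polynomial of degree $\ell$ in $y=\sin^2(\theta/2)$, whereas every positive power of $y$ occurs in $\theta^2=4\arcsin^2\sqrt y$. So $\sigma(\theta)-\theta^2$ vanishes to order at most $2\ell+2$. This proves (i).

For (ii), suppose that the maximal error tends to zero along a subsequence. Passing to the limit in (2.1) shows that $H^aS$ and $H^bS$ vanish in the rows $n\ge1$. Exchanging the two ends if necessary, assume $j_-<0$. The last nonzero entry of $T(\Gamma)S$ is $-\gamma_{j_-}$, in row $-j_--1$. Hence row $\ell-1\ge1$ of $H^aS$ equals $-\gamma_{j_-}\gamma_{j_+}\ne0$, a contradiction. ∎

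## 6. Convergence of arbitrary order

We use the Poincaré–Miranda theorem [9]: a continuous map $\Phi:[-1,1]^n\to\mathbb R^n$ has a zero if $\xi_i\Phi_i(\xi)>0$ whenever $|\xi_i|=1$.

**Theorem 6.1.** *Let $p\ge1$ be an integer and let $\vartheta>0$. There are a real consistent operator (1.1) and a number $\rho\in\,]0,1[$ such that*
$$\|\Gamma-(\zeta^{-1}-1)\|_1<\vartheta$$
*and the following holds. For every dimension, every interval $[a,b]$, every non-resonant harmonic oscillator and all Dirichlet data, (2.1) has a unique solution for all large $M$. It satisfies*
$$\|\mathbf x_n-\mathbf z(t_n)\|\le C(\varepsilon^p+\rho^n+\rho^{M-n})\qquad(0\le n\le M),$$
*with $C$ independent of $n$ and $M$, and*
$$\limsup_{M\to\infty}\ \max_n\|\mathbf x_n-\mathbf z(t_n)\|\le\vartheta\max(\|\mathbf d_a\|,\|\mathbf d_b\|).$$

*Proof.* Fix an even $m\ge p+1$, and consider the functions
$$L_0,R_0;\quad L_1,R_1,\hat C;\quad L_2,D_2;\quad L_3,R_3,C_4;\quad L_4,D_4;\quad\dots;\quad L_m,D_m.\tag{6.1}$$
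If they all vanish, then all defects of index at most $m$ vanish, by Proposition 3.2 and the definition of $C_{2j}$.

Take a cube with one coordinate $\xi_\Phi\in[-1,1]$ for each function $\Phi$ in (6.1). Given a family on this cube, call $\Phi$ *settled* if $\xi_\Phi\Phi>0$ on the two faces $|\xi_\Phi|=1$. By compactness, a settled function remains settled under a perturbation with $\Delta\Phi=0$, provided $\lambda$ is large.

We settle the groups in (6.1) from left to right. The amplitudes are always continuous functions of $\xi$, and each $\lambda$ is chosen large after the preceding family has been fixed. By Lemma 4.1 and Propositions 4.2 and 4.3(i), no step disturbs an earlier group.

*Index zero.* With $\zeta=e^{\mathrm i\theta}$, set
$$\log u=c(\cos\theta-\cos2\theta)-c'\xi_{L_0}(1-\cos\theta),$$
$$\log v=\Big(2\log\frac{1+\kappa}{1+2\kappa}-c\,\xi_{R_0}\Big)(1-\cos\theta).$$
For $c>0$ and $c'=0$, the strict Jensen inequality gives $[u]>1$. Hence $\kappa>0$ on the whole cube if $c'>0$ is small enough. By (3.2), $L_0$ and $R_0$ are settled. Taking $c$ small, and then $c'$ small, makes the family as close to $(1,1)$ as we wish.

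*Index one.* We can bring $(L_1,R_1,\delta,K)$ arbitrarily close to any prescribed continuous function of $\xi$. By Proposition 4.2, three perturbations suffice.

1. The quadratic type with $\alpha\beta=0$ changes $R_1-L_1$ by $2(\alpha^2-\beta^2)$.
2. The quadratic type with $\beta=\pm\alpha$ preserves $R_1-L_1$. It changes $K-(1+\nu)L_1$ by $(8+6\nu)\alpha^2$ or by $-2\nu\alpha^2$. Both signs are available because $\kappa>0$.
3. The linear type preserves these two combinations and changes $(L_1,\delta)$ by $(\alpha+\beta,\alpha-\beta)$.

In the first two steps the amplitudes are, up to continuous factors, square roots of the positive and negative parts of the required increment. They are therefore continuous.

We prescribe $L_1=\xi_{L_1}$, $R_1=\kappa\xi_{R_1}/4$, $\delta=0$, and the value of $K$ for which (3.6) equals $\xi_{\hat C}$. This settles the second group, with
$$|\delta|<\tfrac18,\qquad |R_1|<\tfrac\kappa2.\tag{6.2}$$
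We keep these strict inequalities in all later perturbations. They imply $\kappa(2\delta-1)-R_1<0$.

*Even index $k\ge2$.* In Proposition 4.3(i), the map $(\alpha,\beta)\mapsto(\Delta L_k,\Delta D_k)$ has determinant $2$. One perturbation brings $(L_k,D_k)$ close to $(\xi_{L_k},\xi_{D_k})$.

*Odd index $k\ge3$.* First use Proposition 4.3(iii) to bring $R_k-L_k$ close to $\xi_{R_k}-\xi_{L_k}$. Next use (ii) to bring $L_k$ close to $\xi_{L_k}$, which preserves the difference. Finally use (ii) with $\beta=-\alpha$. This preserves $L_k$ and $R_k$, and by (6.2) it lets us bring $C_{k+1}$ close to $\xi_{C_{k+1}}$.

After finitely many steps all functions in (6.1) are settled. The family is still as close to $(1,1)$ in $\|\cdot\|_1$ as we wish.

The corresponding $g,h$ are holomorphic on a common disc of radius greater than one. Replace them by their Taylor polynomials of a large fixed degree, divided by the values of these polynomials at $1$. The new functions have no zero in the closed unit disc. As the degree grows, the new pairs converge to the old ones on a fixed annulus, uniformly in $\xi$. All functions in (6.1) are continuous for this convergence, so they remain settled.

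The Poincaré–Miranda theorem now gives a pair with polynomial $g,h$ at which all functions in (6.1) vanish. Since $\|\cdot\|_1$ is an algebra norm, the functions $g^{\pm1}$, $h^{\pm1}$ and $A$ are as close to $1$ in this norm as we wish, and $\kappa$ is as small as we wish. We may thus assume that $\|\Gamma-(\zeta^{-1}-1)\|_1<\vartheta$, that $\|g\tilde h-1\|_1<1$, and that both bounds in (3.4) are less than $\vartheta$.

Proposition 3.1 applies, and both error estimates follow from (3.3). ∎

**Remark 6.1.** By (3.1), $\Gamma=s+(\frac12-\delta)s^2+O(s^3)$. The construction keeps $|\delta|<\frac18$. So $\Box_\varepsilon$ approximates the derivative only to first order, although the solutions converge with order $p$ on compact subsets of $]a,b[$.

**Remark 6.2.** The second estimate of the theorem cannot hold with $\vartheta=0$ when $p>2$, by Proposition 5.1. Among consistent operators of a given order $p>2$, the height of the boundary layers therefore has infimum zero, and this infimum is not attained.

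We end with two questions. The proof gives no explicit upper bound on $N$, while Proposition 5.1 gives only $N\ge p/4$, so the least width needed for order $p$ remains to be found. Also, Theorem 6.1 makes no claim for lagrangians with gyroscopic, linear or time-dependent terms. Such terms add new order conditions, and it would be interesting to know which of them can still be met.
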